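# How Rough Can a Data Manifold Be? A Sharp Criterion for Non-Contracting Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Property-driven manifold learning seeks coordinate flows that commute, advance their coordinates at unit rate, lead to a common reference point, and never bring two samples closer. The first three properties describe a chart. The fourth, *non-contraction*, also restricts the manifold, and we determine how strongly. Let the tangent planes have modulus of continuity $\omega$, and put $\mathcal E(\omega)=\int_0^\infty\omega(t)^2t^{-2}\,dt$. In every dimension at least two and every positive codimension, the largest radius on which non-contracting coordinates are guaranteed is $1/\mathcal E(\omega)$, up to dimensional constants. In particular, they exist locally on all $C^{1,\beta}$ submanifolds exactly when $\beta>1/2$. When the integral diverges, a generic graph in the corresponding class carries no nonzero tangent field with a finite contraction rate on any open set. For smooth data, the same radius governs whether the training loss of Vigouroux et al. (2026) is guaranteed to have a zero with nonnegative time functions.

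## 1 Introduction

A data manifold need not look smooth at every scale. Face images may depend gently on pose and expression, while fine texture makes the tangent spaces oscillate quickly. Vigouroux et al. (2026) learn coordinates on a data manifold from four properties of the coordinate flows. *Commutativity*, *time coherence* and a *common reference* say that the flows come from a chart. *Non-contraction* says that applying the same edit to two faces must not make them more alike.

Their architecture guarantees commutativity and time coherence, but non-contraction has to be learned. Their existence argument treats a fixed smooth manifold and repairs an arbitrary chart by a conformal change of metric. Their training loss contains no conformal factor and penalizes contraction of Euclidean lengths. This leaves a basic question: *how large and how rough can a manifold be, and still carry coordinates with all four properties?*

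Two answers suggest themselves. The constraint involves the derivative of a tangent field, so bounded curvature might be necessary. On the other hand, the constraint is one-sided and the learner may expand as quickly as it likes, so every nearly flat smooth graph might qualify. For curves, the second answer is correct. From dimension two onward, both are wrong.

Suppose that the tangent plane turns by at most $\omega(t)$ over a distance $t$. We prove

$$
\boxed{\ \text{Guaranteed radius of non-contracting coordinates}\ \asymp\ \left(\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt\right)^{-1}.\ }
$$

This includes the case of a divergent integral, where the radius is zero. It leads to an exact regularity criterion:

$$
\boxed{\ \text{All } C^{1,\omega}\text{ submanifolds have local non-contracting coordinates}\iff\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty.\ }
$$

The paper makes three contributions.

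- **The sharp radius.** We construct $m$ commuting non-contracting fields on patches of the stated size. On patches larger by a constant factor, we give smooth examples that exclude even one such field with a time function. The examples are stable under $C^1$ perturbations.
- **A dichotomy for rough manifolds.** If the integral converges, any flow chart can be replaced by one with a finite contraction rate. If it diverges, generically every tangent field with a finite contraction rate is zero.
- **Attainability of the training loss.** Below the critical radius, some diffeomorphism makes the loss of Vigouroux et al. vanish. Above it, there are admissible manifolds on which no diffeomorphism with nonnegative time functions does so.

## 2 Related work

**Expanding vector fields.** Fields with positive definite covariant derivative are used as multipliers in control theory (Yao, 1999). It is well known that a closed geodesic excludes them. Thus the existence of some obstructed manifold is unsurprising. Our question is how flat such a manifold can be, and whether every flatter one has a full commuting frame.

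**Submanifolds of low regularity.** The usual hypothesis in geometric inference is positive reach (Federer, 1959), which for submanifolds amounts to $C^{1,1}$ regularity. Tangent frames are then Lipschitz and have a finite contraction rate automatically. Borrelli, Follet and Thibert (2026) study $C^{1,\beta}$ submanifolds through the weaker $\mu$-reach. Lytchak and Yaman (2006) and Lange (2024) study geodesics in low regularity. We know of no earlier criterion for non-contracting frames below $C^{1,1}$.

**The exponent one half.** The closest analytic results concern isometric embeddings and begin with Borisov (1958–59). Using an estimate of Conti, De Lellis and Székelyhidi (2012), De Lellis and Inauen (2020) show that a $C^{1,\beta}$ isometric immersion of a $C^2$ metric induces its Levi-Civita connection when $\beta>1/2$. They give counterexamples in high codimension when $\beta<1/2$. See also Cao and Inauen (2024) and Newell and Nguyen (2026). In this line of work the metric is prescribed. Here we control only the tangent planes and must construct the good coordinates. Our examples do not prescribe the metric, so they do not address the isometric embedding conjectures.

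**Borrowed techniques.** Moving points normally through successive smoothings produces only quadratic distortion. This idea underlies the bi-Lipschitz parametrizations of Toro (1995) and David and Toro (2012), and we use it with one more derivative. Our counterexample uses lacunary loops of large signed area, in the tradition of Young (1936). Their frequencies are selected as in Oskolkov (1977).

## 3 Method

### 3.1 Formulation

**Setting.** Fix $2\le m<n$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes exactly at $0$. Write

$$
[g]_\omega=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)},\qquad
\mathcal E(\omega)=\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt .
$$

We describe a manifold as a graph over one of its tangent planes:

$$
\mathcal G_\omega=\{f\in C^1(\mathbb R^m,\mathbb R^{n-m}):\ f(0)=0,\ Df(0)=0,\ [Df]_\omega\le1\}.
$$

Let $M_f$ be the graph of $f$, and let $M_f(R)$ be its part over the closed ball $\overline B_R$. For smooth $f$, the patch $M_f(R)$ is an admissible manifold in the sense of Vigouroux et al. A submanifold is $C^{1,\omega}$ if, near each point, it is a graph over its tangent plane with $[Df]_\omega<\infty$.

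**Definition 3.1 (Contraction rate).** A vector field $F$ on $A\subset\mathbb R^n$ has *bounded contraction* if, for some $K\in[0,\infty)$,

$$
\langle F(p)-F(q),\,p-q\rangle\ge-K|p-q|^2\qquad(p,q\in A).\tag{1}
$$

It is *non-contracting* if one can take $K=0$.

For a $C^1$ field on $\mathbb R^n$, non-contraction is equivalent to $JF+JF^\top\succeq0$. Vigouroux et al. also allow $\mathcal L_F(e^\sigma I_n)\succeq0$ with $\langle\nabla\sigma,F\rangle$ bounded. Every such field has bounded contraction.

**Definition 3.2 (Flow chart).** Let $Q=[0,1]^m$. A *flow chart* of an $m$-dimensional $C^1$ submanifold $M$ is a $C^1$ embedding $\varphi$ of a neighborhood of $Q$ into $M$. It *covers* the subsets of $\varphi((0,1)^m)$. Its time functions, fields and reference point are

$$
T=\varphi^{-1},\qquad F_i=-(\partial_i\varphi)\circ T,\qquad C=\varphi(0).
$$

The chart is non-contracting, or has bounded contraction, if every $F_i$ has that property on $\varphi(Q)$.

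The flow of $F_i$ sends $\varphi(a)$ to $\varphi(a-te_i)$. These flows commute, satisfy $dT_j(F_i)=-\delta_{ij}$, and bring each covered point $x$ to $C$ in the positive times $T_i(x)$. A non-contracting flow chart therefore has all four properties.

For the negative result we exclude much less than a chart.

**Definition 3.3 (Obstructed manifold).** A smooth compact submanifold with boundary is *obstructed* if its interior carries no $C^1$ tangent field $F$ and $C^1$ function $T$ such that $dT(F)=-1$ and $\langle D_vF,v\rangle\ge0$ for every tangent vector $v$.

### 3.2 Theoretical Results

**Theorem 3.1 (Sharp radius of non-contracting coordinates).** There are $c_0,c_1>0$, depending only on $m$ and $n$, such that the following hold for every modulus $\omega$ and every $R>0$.

**(a)** If $R\,\mathcal E(\omega)\le c_0$, then for every $f\in\mathcal G_\omega$ the patch $M_f(R)$ is covered by a non-contracting flow chart of $M_f$. The chart is smooth if $f$ is smooth.

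**(b)** If $c_1\le R\,\mathcal E(\omega)\le\infty$, there is a smooth $f\in\mathcal G_\omega$ such that $M_f(R)$ is obstructed and is covered by no non-contracting flow chart. Both conclusions persist for all smooth functions sufficiently close to $f$ in $C^1(\overline B_R)$.

**Geometric interpretation.** Along a curve in a surface, the normal can run through a loop of radius about $\omega(t)$ once per length $t$. Each loop turns a parallel tangent vector by its area, about $\omega(t)^2$. Scale $t$ can therefore bend a geodesic sideways at rate $\omega(t)^2/t$. The sum of these rates over dyadic scales is comparable to $\mathcal E(\omega)$. Part (b) makes all scales cooperate to close a geodesic. Part (a) shows that no other effect obstructs coordinates at a smaller order of radius.

For the next theorem, let $\mathcal B_\omega$ be the Banach space obtained by completing $C_c^\infty(\mathbb R^m,\mathbb R^{n-m})$ in the norm $\|f\|_{C^1}+[Df]_\omega$.

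**Theorem 3.2 (Regularity dichotomy).**

**(a)** Suppose that $\mathcal E(\omega)<\infty$, and let $M\subset\mathbb R^n$ be an $m$-dimensional $C^{1,\omega}$ submanifold. Every point of $M$ is covered by a non-contracting flow chart. Every compact set covered by a flow chart is also covered by one with bounded contraction.

**(b)** Suppose that $\mathcal E(\omega)=\infty$. For $f$ in a dense $G_\delta$ subset of $\mathcal B_\omega$, every tangent field with bounded contraction on an open subset of $M_f$ is identically zero. Moreover, the smooth $f$ for which $M_f(1)$ is not obstructed form a nowhere dense subset of $\mathcal B_\omega$.

The first assertion of (b) assumes neither continuity of the field nor the existence of a time function.

### 3.3 Training Formulation

Let $P=[I_m\ \ 0]$. Vigouroux et al. train a diffeomorphism $s$ of $\mathbb R^n$ and set

$$
T=Ps,\qquad F_i=-(\partial_is^{-1})\circ s,\qquad z_t=s^{-1}\big((1-t)s(x)\big).
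$$

With $S_i=JF_i+JF_i^\top$ and a weight $\alpha>0$, their loss is

$$
\mathcal L(x,t)=\Big|\sum_{i=1}^mT_i(x)F_i(z_t)-\partial_tz_t\Big|^2
+\frac\alpha4\sum_{i=1}^m|T_i(x)F_i(z_t)|^2\,\big\|\big(T_i(x)S_i(z_t)\big)_-\big\|_F^2.\tag{2}
$$

Here $(\cdot)_-$ is the negative part of a symmetric matrix. Their definition of a time function requires $T_i\ge0$.

**Theorem 3.3 (Attainability of zero loss).**

**(a)** Let $f\in\mathcal G_\omega$ be smooth and let $R\,\mathcal E(\omega)\le c_0$. There is a smooth diffeomorphism $s$ such that all $T_i$ are positive on $M_f(R)$ and $\mathcal L=0$ on $M_f(R)\times[0,1]$. Its fields agree near $s^{-1}(Q\times\{0\})\supset M_f(R)$ with smooth fields that are non-contracting on all of $\mathbb R^n$.

**(b)** Let $M$ be an obstructed $m$-manifold. Draw $x$ from a distribution with support $M$, and draw $t$ independently and uniformly from $[0,1]$. Then $\mathbb E\,\mathcal L(x,t)>0$ for every $C^2$ diffeomorphism $s$ with $T_1\ge0$ on $M$.

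All three theorems are proved in Appendix B.

## 4 Examples

**Common roughness models.** The table evaluates Theorem 3.1 for several moduli. Radii are given up to constants depending only on $m$ and $n$.

| Modulus $\omega(t)$ | $\mathcal E(\omega)$ | Guaranteed radius |
|---|---|---|
| $\min(\theta,\kappa t)$, $\ \theta\le1$ | $2\theta\kappa$ | $1/(\theta\kappa)$ |
| $\min(1,Lt^\beta)$, $\ \frac12<\beta\le1$ | $\frac{2\beta}{2\beta-1}L^{1/\beta}$ | $(2\beta-1)L^{-1/\beta}$ |
| $\min(1,\sqrt t,\kappa t)$, $\ \kappa\ge1$ | $2+2\log\kappa$ | $1/(1+\log\kappa)$ |
| $\min(1,Lt^\beta)$, $\ 0<\beta\le\frac12$ | $\infty$ | $0$ |

In the third row, the guaranteed radius decreases only logarithmically in the curvature bound $\kappa$. By the last row, there are obstructed smooth discs arbitrarily close to a flat disc in $C^{1,1/2}$.

**Curves are exceptional.** Let $\gamma$ be a smooth compact unit-speed arc with $\langle\gamma'(t),\gamma'(u)\rangle\ge c>0$ for all $t,u$. Put $F(\gamma(t))=e^{\Lambda t}\gamma'(t)$ with $\Lambda>0$. For $t>u$,

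$$
\langle F(\gamma(t))-F(\gamma(u)),\gamma(t)-\gamma(u)\rangle\ge e^{\Lambda u}(t-u)^2\big(c\Lambda-\max|\gamma''|\big).
$$

A large $\Lambda$ gives a non-contracting chart, whatever the length and curvature of the arc. The hypothesis $m\ge2$ is therefore needed.

## 5 Limitations and Future Work

Our radius is a worst-case quantity. A particular manifold may have much larger non-contracting charts, and we have not optimized $c_0$ or $c_1$.

Theorem 3.3(b) excludes exact zeros. It gives no positive lower bound on the infimum of the averaged loss, and it does not cover solutions in which every time function changes sign.

Finally, the globally non-contracting extensions in Theorem 3.3(a) are only shown to commute near the chart. This region contains all trajectories from the data to the reference point.

## 6 Conclusion

Non-contraction places a precise regularity demand on a data manifold. The integral $\mathcal E(\omega)$ determines whether local coordinates are guaranteed and how far they extend. Bounded curvature is unnecessary, small slope is insufficient, and the Hölder threshold is $C^{1,1/2}$, with failure at the endpoint.

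## References

- Yu. F. Borisov. The parallel translation on a smooth surface, I–IV. *Vestnik Leningrad. Univ.* 13–14, 1958–59.
- V. Borrelli, J.-B. Follet and B. Thibert. Submanifolds of class $C^{1,\alpha}$ and sets with positive $\mu$-reach. arXiv:2602.12999, 2026.
- W. Cao and D. Inauen. Rigidity and flexibility of isometric extensions. *Comment. Math. Helv.* 99, 2024.
- S. Conti, C. De Lellis and L. Székelyhidi Jr. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. *Abel Symposia* 7, 2012.
- G. David and T. Toro. Reifenberg parameterizations for sets with holes. *Mem. Amer. Math. Soc.* 215, 2012.
- C. De Lellis and D. Inauen. $C^{1,\alpha}$ isometric embeddings of polar caps. *Adv. Math.* 363, 2020.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6, 1958.
- M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
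- C. Lange. Regularity of the geodesic flow on submanifolds. arXiv:2401.03417, 2024.
- A. Lytchak and A. Yaman. On Hölder continuous Riemannian and Finsler metrics. *Trans. Amer. Math. Soc.* 358, 2006.
- I. Newell and L. Nguyen. Cartan's and Gauss's equations and rigidity theorems for isometric embeddings in low Sobolev regularity. arXiv:2607.02412, 2026.
- K. I. Oskolkov. Approximation properties of summable functions on sets of full measure. *Math. USSR-Sb.* 32, 1977.
- R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- T. Toro. Geometric conditions and existence of bi-Lipschitz parameterizations. *Duke Math. J.* 77, 1995.
- D. Vigouroux, L. Drumetz, R. Fablet and F. Rousseau. Discovering data manifold geometry through geometric properties. arXiv:2602.02611, 2026.
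- P.-F. Yao. On the observability inequalities for exact controllability of wave equations with variable coefficients. *SIAM J. Control Optim.* 37, 1999.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

## Appendix A – Background

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on $m$ and $n$. The orthogonal projector onto the tangent space at $p$ is $\Pi_p$.

### A.1 Moduli and scaling

By concavity, $\omega(t)/t$ is nonincreasing. Hence $\omega(at)\le a\omega(t)$ for $a\ge1$, and $\omega(t)\ge\omega(1)\min(1,t)$. Since $\omega$ is nondecreasing,

$$
\omega(t)^2\le t\int_t^\infty\frac{\omega(u)^2}{u^2}\,du\le t\,\mathcal E(\omega).\tag{3}
$$

Replacing $f(x)$ by $f(ax)/a$ replaces $\omega$ by $\omega(a\,\cdot)$, the radius $R$ by $R/a$, and $\mathcal E$ by $a\mathcal E$. Thus $R\mathcal E$ is scale invariant, as are the properties in Definitions 3.1–3.3.

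### A.2 Classical results

**Hardy's inequality** (Stein, 1970, Appendix A). If $h\in L^2(0,\infty)$ and $b(t)=\int_t^\infty h(u)\,du/u$, then $\|b\|_2\le2\|h\|_2$.

**Whitney–Glaeser extension** (Glaeser, 1958; see also Stein, 1970, Chapter VI). Let $Z\subset\mathbb R^m$ be closed. Suppose that affine functions $(L_x)_{x\in Z}$ satisfy

$$
|L_x(y)-L_y(y)|\le\Lambda r\,\omega(r),\qquad|\nabla L_x-\nabla L_y|\le\Lambda\,\omega(r),\qquad r=|x-y|,\tag{4}
$$

for all $x,y\in Z$. Then some $g\in C^1(\mathbb R^m)$ with $[\nabla g]_\omega\lesssim\Lambda$ has first-order Taylor polynomial $L_x$ at each $x\in Z$.

**Lipschitz extension** (Kirszbraun, 1934). A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

**Disc theorem** (Palais, 1960). A smooth embedding of a closed $n$-ball into $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$. Compact convex sets have arbitrarily small smooth convex neighborhoods. Hence a smooth embedding into $\mathbb R^n$, defined near a compact convex subset of $\mathbb R^n$, agrees near that set with a global diffeomorphism.

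## Appendix B – Proofs of Theorems

### B.1 Lemmata

The first lemma gives a parametrization whose derivative may be only Hölder continuous, but whose *tangential* variation is Lipschitz.

**Lemma B.1 (Parametrization by normal motion).** Let $f\in\mathcal G_\omega$, and suppose that $\varepsilon=\mathcal E(\omega)^{1/2}$ is small enough in terms of $m,n$. There is a $C^1$ diffeomorphism $X:\mathbb R^m\to M_f$, smooth if $f$ is smooth, such that

$$
|PX(x)-x|\lesssim\varepsilon,\qquad|DX(x)-P^\top|\lesssim\varepsilon(1+|x|)^{1/2},\tag{5}
$$

$$
|DX(y)-DX(x)|\lesssim\varepsilon|y-x|^{1/2},\tag{6}
$$

$$
\big|DX(x)^\top\big(DX(y)-DX(x)\big)\big|\lesssim\varepsilon|y-x|.\tag{7}
$$

*Proof.* Put $h(t)=\omega(t)/t$ and $b(t)=\int_t^\infty h(u)\,du/u$. Then $\|h\|_2=\varepsilon$. The inequalities of Cauchy–Schwarz and Hardy give

$$
\int_0^th\le\varepsilon\sqrt t,\qquad b(t)\le\frac{\varepsilon}{\sqrt t},\qquad\int_0^\infty hb\le2\varepsilon^2.\tag{8}
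$$

**Step 1 — Move the smoothed graphs along their normals.** Fix an even smooth probability density $\eta$ supported in $B_1$. For $0<t\le1$, set

$$
f_t(x)=\int f(x+tz)\,\eta(z)\,dz.
$$

Then $|Df_t|\le1$ and

$$
|D^{1+j}f_t|\lesssim\omega(t)t^{-j}\quad(j=1,2),\qquad
|D^j\partial_tf_t|\lesssim\omega(t)t^{-j}\quad(j=0,1,2).
$$

Indeed, each of these derivatives is a convolution of $Df$ with a kernel of mean zero, supported in $B_t$, with $L^1$ norm $\lesssim t^{-j}$.

Let $N_t(x)$ be the projector onto the normal space of $M_{f_t}$ above $x$, and put

$$
V_t=N_t\,(0,\partial_tf_t).
$$

Regard $N_t$ and $V_t$ as functions on $\mathbb R^n$ that depend only on the first $m$ coordinates. Since $N_t$ is a smooth function of $Df_t$ and $\omega\le1$,

$$
|D^jN_t|\lesssim\omega(t)t^{-j}\quad(j=1,2),\qquad
|D^jV_t|\lesssim\omega(t)t^{-j}\quad(j=0,1,2).\tag{9}
$$

Solve backward in time

$$
\partial_tX_t=V_t(X_t),\qquad X_1(x)=(x,f_1(x)).
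$$

The vector $V_t-(0,\partial_tf_t)$ is tangent to $M_{f_t}$. Therefore the vertical displacement of a solution from $M_{f_t}$ is constant in $t$, and $X_t$ takes values in $M_{f_t}$.

**Step 2 — Bound the derivatives.** The matrix $A_t=DX_t$ solves $\partial_tA_t=DV_t(X_t)A_t$. By (8), (9) and Grönwall's inequality,

$$
|A_t|\lesssim1,\qquad|\partial_tA_t|\lesssim h(t).
$$

Differentiating once more in space and applying Grönwall again gives

$$
|DA_t|\lesssim\omega(1)+\int_t^1\frac{\omega(u)}{u^2}\,du\le b(t).\tag{10}
$$

As $h$ is integrable on $(0,1)$, the maps $X_t$ and their first derivatives converge uniformly as $t\to0$. The limit $X$ takes values in $M_f$, and $|X-X_1|+|DX-A_1|\lesssim\varepsilon$. Together with $|Df_1(x)|\le\omega(1+|x|)$ and (3), this proves (5).

It also gives $|D(PX)-I_m|\lesssim\varepsilon$ everywhere. For small $\varepsilon$, the map $PX$ is thus a diffeomorphism of $\mathbb R^m$, and $X$ is a diffeomorphism onto $M_f$. If $f$ is smooth, then $V_t$ is smooth up to $t=0$, so $X$ is smooth.

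Let $r=|y-x|$. If $r\le1$, comparison with $A_r$ gives

$$
|DX(y)-DX(x)|\lesssim\int_0^rh+r\,b(r)\le2\varepsilon\sqrt r.
$$

If $r>1$, comparison with $A_1$ gives the bound $\lesssim\varepsilon+\omega(r)\le2\varepsilon\sqrt r$. This proves (6).

**Step 3 — The tangential error is quadratic.** Define a matrix field $W_t$ by $W_tv=(D_vN_t)V_t$. Differentiate the identity $V_t=N_tV_t$ and use $A_t^\top N_t(X_t)=0$. This yields

$$
A_t^\top\partial_tA_t=A_t^\top W_t(X_t)A_t.
$$

By (9), $|W_t|\lesssim h(t)$ and $|DW_t|\lesssim h(t)^2$. With (10), it follows that $A_t^\top\partial_tA_t$ has spatial Lipschitz constant $\lesssim h^2+hb$.

Write $A=A_t(x)$ and $B=A_t(y)$, and denote time derivatives by dots. Then

$$
\frac d{dt}\big[A^\top(B-A)\big]=\dot A^\top(B-A)-(B-A)^\top\dot B+\big(B^\top\dot B-A^\top\dot A\big).
$$

The right side has norm $\lesssim(h^2+hb)r$. By (8), its integral over $(0,1)$ is $\lesssim\varepsilon^2r$. At $t=1$ we have $|A^\top(B-A)|\lesssim\omega(1)r\le\varepsilon r$. This proves (7). ∎

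The next lemma selects scales that capture $\mathcal E(\omega)$ but can be superposed without exceeding a multiple of $\omega$.

**Lemma B.2 (Selection of scales).** There is a finite or infinite sequence $2=\lambda_1<\lambda_2<\cdots$ of powers of two such that $w_j=\omega(1/\lambda_j)$ satisfies $\sum_jw_j\le2\omega(1)$ and

$$
\sum_jw_j\min(1,\lambda_jr)\le4\omega(r)\quad(r>0),\qquad
\mathcal E(\omega)\le2+32\sum_j\lambda_jw_j^2.\tag{11}
$$

*Proof.* Let $\lambda_{j+1}$ be the least power of two $\lambda>\lambda_j$ such that

$$
\omega(1/\lambda)\le w_j/2\qquad\text{and}\qquad\lambda\,\omega(1/\lambda)\ge2\lambda_jw_j.
$$

Stop if there is none. Then $w_j$ decreases geometrically and $\lambda_jw_j$ increases geometrically. This gives the bound on $\sum w_j$. It also shows that the terms with $\lambda_jr\ge1$ and those with $\lambda_jr<1$ each contribute at most $2\omega(r)$ to the first sum in (11).

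Let $J_j$ be the integral of $\omega(t)^2/t^2$ over $[1/\lambda_{j+1},1/\lambda_j]$. One of the two defining conditions fails at $\lambda=\lambda_{j+1}/2$.

- If the first fails, then $w_j<4w_{j+1}$. Hence $J_j\le\lambda_{j+1}w_j^2\le16\lambda_{j+1}w_{j+1}^2$.
- If the second fails, then $\lambda_{j+1}w_{j+1}<4\lambda_jw_j$. Hence $J_j\le(\lambda_{j+1}w_{j+1})^2/\lambda_j\le16\lambda_jw_j^2$.

If the sequence stops at $j$, then $\omega(t)/t\le2\lambda_jw_j$ for all $t$, so $(0,1/\lambda_j)$ contributes at most $4\lambda_jw_j^2$. Finally, $(1/2,\infty)$ contributes at most $2$. Summing proves (11). ∎

A *tube* in an $m$-manifold is the image of a smooth embedding $Y$ of $(\mathbb R/2\pi\mathbb Z)\times\{y\in\mathbb R^{m-1}:|y|\le\delta\}$. Its core is $Y(\cdot,0)$. The degree of a loop in the tube is the degree of its first coordinate.

**Lemma B.3 (A shortest loop in a nearly flat graph).** There is $c_2=c_2(m)$ with the following property. If $\mathcal E(\omega)\ge c_2$, there is a real-valued $f\in C_c^\infty(\{1/4<|x|<2\})$ with $[\nabla f]_\omega\le1$ whose graph over $B_2$ contains a tube such that:

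1. the core $\gamma$ is a unit-speed geodesic with $\gamma'(\pi)=-\gamma'(0)$;
2. every Lipschitz loop of degree one in the tube with length at most $2\pi$ lies on the core.

*Proof.* Let $\varepsilon>0$ be a small constant depending only on $m$, and put $c_2=3+16\varepsilon^{-2}$. By Lemma B.2, there are $N<\infty$ and $\varepsilon'\in(0,\varepsilon]$ such that the numbers $\theta_j=\varepsilon'w_j$ satisfy

$$
2\sum_{j\le N}\lambda_j\theta_j^2=1.
$$

**Step 1 — A small loop with large signed area.** Define

$$
\zeta(t)=\sum_{j\le N}\theta_je^{i\lambda_jt},\qquad
\phi(t)=2\int_0^t\operatorname{Im}(\bar\zeta\zeta').
$$

The function $\zeta$ has period $\pi$. Lemma B.2 gives

$$
|\zeta|\le2\varepsilon\omega(1),\qquad
|\zeta(t)-\zeta(u)|\le8\varepsilon\,\omega(|t-u|),\qquad
|\zeta'|\le4\varepsilon\frac{\omega(\rho)}\rho\quad(0<\rho\le1/\lambda_N).\tag{12}
$$

Integration term by term gives

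$$
\phi(t)=t+2\sum_{j<l\le N}\theta_j\theta_l\,\frac{\lambda_l+\lambda_j}{\lambda_l-\lambda_j}\,\sin\big((\lambda_l-\lambda_j)t\big).
$$

Each fraction is at most $3$. Thus $|\phi(t)-t|\le12\varepsilon^2$ and $\phi(t+\pi)=\phi(t)+\pi$.

**Step 2 — Parallel transport produces a closed curve.** Identify $\mathbb C\times\mathbb R$ with the span of $e_1,e_2,e_{m+1}$ in $\mathbb R^{m+1}$. In this three-dimensional space, let $q=(\zeta,\sqrt{1-|\zeta|^2})$ and let $H=I-2qq^\top$ be the associated reflection. Define an orthonormal frame by

$$
E_1=H(e^{i\phi},0),\qquad E_2=H(ie^{i\phi},0),\qquad
\nu=-H(0,1)=\big(2\zeta\sqrt{1-|\zeta|^2},\ 1-2|\zeta|^2\big).
$$

Since $H^\top H'=2(qq'^\top-q'q^\top)$,

$$
\langle E_1',E_2\rangle=\phi'-2\operatorname{Im}(\bar\zeta\zeta')=0.
$$

Consequently there are smooth functions $k,\tau$ with

$$
E_1'=k\nu,\qquad E_2'=-\tau\nu,\qquad\nu'=-kE_1+\tau E_2,\qquad|k|+|\tau|\lesssim|\zeta'|.\tag{13}
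$$

The frame has period $2\pi$, and $E_1(t+\pi)=-E_1(t)$. Hence

$$
\gamma(t)=(-i,0)+\int_0^tE_1
$$

is a closed unit-speed curve of period $2\pi$, with $\gamma'(\pi)=-\gamma'(0)$. Being closed, it has $k\not\equiv0$.

Write $\gamma(t)=(x(t),z(t))\in\mathbb R^m\times\mathbb R$. The $C^1$ distance from $x(t)$ to the circle $-ie^{it}$ is $\lesssim\varepsilon$. For small $\varepsilon$ we therefore have

$$
|x(t)-x(u)|\ge\tfrac12|t-u|\qquad(|t-u|\le\pi).\tag{14}
$$

Let $\Gamma\subset\mathbb R^m$ be the image of $x$.

**Step 3 — A hypersurface in which the curve is shortest.** For small $y\in\mathbb R^{m-1}$, set

$$
Y(t,y)=\gamma(t)+y_1E_2(t)+\sum_{j=2}^{m-1}y_je_{j+1}-\tfrac12k(t)|y|^2\nu(t).
$$

Along $y=0$, the first derivatives of $Y$ are orthonormal, and the unit normal is the nearly vertical vector $\nu$. By (14) and the inverse function theorem, $Y$ parametrizes the graph of a smooth function $f_0$ near $\Gamma$. Since $\gamma''=k\nu$, the curve $\gamma$ is a geodesic of this graph.

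Let $c(u)=Y(t(u),y(u))$, $0\le u\le1$, be a Lipschitz loop with $t(1)=t(0)+2\pi$. By (13), almost everywhere,

$$
\langle\dot c,E_1\rangle=\big(1+\tfrac12k^2|y|^2\big)\dot t,\qquad
\langle\dot c,E_2\rangle=\dot y_1-\tfrac12k\tau|y|^2\dot t,\qquad
\langle\dot c,e_{j+1}\rangle=\dot y_j\quad(2\le j<m).
$$

It follows that

$$
\operatorname{length}(c)\ge\int_0^1\big(1+\tfrac12k^2|y|^2\big)|\dot t|\,du\ge2\pi.
$$

If the length is $2\pi$, then $\dot c$ is parallel to $E_1$ and $k|y|\dot t=0$ almost everywhere. The formulas above then give $\dot y=0$. Since $t$ traverses a full period and $k\not\equiv0$, the constant value of $y$ is zero. This proves property 2.

**Step 4 — Extend to an entire graph with the right modulus.** On $\Gamma$, the gradient of $f_0$ is

$$
p(t):=\nabla f_0(x(t))=-\frac{2\zeta\sqrt{1-|\zeta|^2}}{1-2|\zeta|^2}.
$$

Also $z(0)=0$ and $z'=p\cdot x'$. By (12),

$$
|p|+|z|\lesssim\varepsilon\omega(1),\qquad|p(t)-p(u)|\lesssim\varepsilon\omega(|t-u|),\tag{15}
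$$

and therefore

$$
\big|z(u)-z(t)-p(t)\cdot(x(u)-x(t))\big|
=\Big|\int_t^u(p-p(t))\cdot x'\Big|
\lesssim\varepsilon|t-u|\,\omega(|t-u|).\tag{16}
$$

Along $\gamma$, the second fundamental form of $Y$ has entries in $\{0,\pm k,-\tau\}$. Hence $|D^2f_0|\lesssim\max|\zeta'|$ on $\Gamma$, and by continuity also near $\Gamma$. Let $\Gamma_\rho$ be the closed $\rho$-neighborhood of $\Gamma$. By (12), we can fix a small $\rho$ such that

$$
|D^2f_0|\lesssim\varepsilon\,\omega(\rho)/\rho\qquad\text{on }\Gamma_{2\rho}.\tag{17}
$$

Put $Z_0=\{|x|\le1/2\}\cup\{|x|\ge3/2\}$. Let $L_x=0$ for $x\in Z_0$, and let $L_x$ be the first-order Taylor polynomial of $f_0$ for $x\in\Gamma_\rho$. We check (4), with $\Lambda\lesssim\varepsilon$, for two points at distance $r$. It is trivial when both lie in $Z_0$.

- For two points of $\Gamma$, use (14)–(16).
- For one point of $\Gamma$ and one of $Z_0$, use (15) and $r\ge1/4$.
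- For two points of $\Gamma_\rho$ with $r\le\rho$, use (17) and $\omega(\rho)/\rho\le\omega(r)/r$.
- In the remaining cases $r>\rho$. Replace each point lying in $\Gamma_\rho$ by a nearest point of $\Gamma$. By (17), this changes the gradients by $\lesssim\varepsilon\omega(r)$ and the relevant values by $\lesssim\varepsilon r\omega(r)$. The new points are at distance at most $3r$, and one of the first two cases applies.

The extension theorem gives a function $g$ with $[\nabla g]_\omega\lesssim\varepsilon$ that equals $f_0$ on $\Gamma_\rho$ and vanishes on $Z_0$. Its mollifications $g_\delta$ satisfy the same seminorm bound. Choose a smooth cutoff $\chi$ supported in the interior of $\Gamma_\rho$ and equal to one near $\Gamma$, and set

$$
f=g_\delta+\chi\,(g-g_\delta).
$$

The second term tends to zero in $C^2$ as $\delta\to0$. Thus, for small $\delta$, the function $f$ has the required support and $[\nabla f]_\omega\lesssim\varepsilon$. Our choice of $\varepsilon$ makes this at most one. Finally, $f=f_0$ near $\Gamma$, so its graph contains a sufficiently thin tube from Step 3. ∎

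### B.2 Proof of Theorem 3.1

**Step A (A commuting expanding frame in flat space).** Let $\mathbf 1=(1,\dots,1)$ and define

$$
u_i(x)=(I_m+e_ie_i^\top)(x+3\cdot\mathbf 1),\qquad
\psi(a)_j=\exp\Big(-a_j-\sum_{l=1}^ma_l\Big)-3.
$$

Then $\psi$ is a diffeomorphism from $\mathbb R^m$ onto $(-3,\infty)^m$, and $-\partial_i\psi=u_i\circ\psi$. Moreover,

$$
\langle u_i(y)-u_i(x),y-x\rangle\ge|y-x|^2.
$$

Choose $L$ such that $\psi((-L,L)^m)\supset\overline B_2$, and a ball $B$ containing $\psi([-L,L]^m)$. Both depend only on $m$.

**Step B (Transfer to the manifold).** For part (a), scale to $R=1$. Let $X$ and $\varepsilon\le\sqrt{c_0}$ be as in Lemma B.1, and put

$$
\varphi(a)=X\big(\psi(2La-L\mathbf 1)\big).
$$

By (5), this flow chart covers $M_f(1)$ when $c_0$ is small. Its fields are $F_i(X(x))=2L\,DX(x)u_i(x)$.

For $x,y\in B$, write $r=|y-x|$, $\Delta X=X(y)-X(x)$ and $\Delta A=DX(y)-DX(x)$. By (6),

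$$
|\Delta X-DX(x)(y-x)|\lesssim\varepsilon r^{3/2}.
$$

Combining this with (6) and (7) gives $|\Delta A^\top\Delta X|\lesssim\varepsilon r^2$. Now

$$
\frac1{2L}\big\langle F_i(X(y))-F_i(X(x)),\Delta X\big\rangle
=\big\langle DX(y)\big(u_i(y)-u_i(x)\big),\Delta X\big\rangle+\big\langle u_i(x),\Delta A^\top\Delta X\big\rangle.
$$

On $B$ we have $DX=P^\top+O(\varepsilon)$ and $|u_i|\lesssim1$. The right side is therefore at least $(1-O(\varepsilon))r^2$, with dimensional constants. For small $c_0$ we conclude that

$$
\langle F_i(p)-F_i(q),p-q\rangle\ge L|p-q|^2\qquad(p,q\in\varphi(Q)).\tag{18}
$$

This proves (a).

**Step C (The shortest loops are trapped).** For part (b), scale to $R=2$ and take $c_1=2c_2$. Let $f$ be given by Lemma B.3, with zero components appended if $n>m+1$.

Among degree-one loops in the tube that meet its boundary, the least length is attained. This follows from the Arzelà–Ascoli theorem and lower semicontinuity of length. By Lemma B.3, that least length is strictly greater than $2\pi$.

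Let $g$ be smooth and sufficiently $C^1$-close to $f$, and project the tube vertically onto $M_g$. All lengths change by a factor close to one. Hence the shortest degree-one loops of the new tube avoid its boundary. By Arzelà–Ascoli again, their union $Z$ is a nonempty compact subset of the interior of the tube.

**Step D (No time function exists).** Suppose that $M_g(2)$ carries a pair $(F,T)$ as in Definition 3.3. For small $t>0$, the backward flow $\Phi_F^{-t}$ is defined near $Z$ and keeps $Z$ inside the tube. It preserves the degree of loops. It does not increase their length, because $\langle D_vF,v\rangle\ge0$. It therefore sends shortest degree-one loops to shortest degree-one loops, so $\Phi_F^{-t}(Z)\subset Z$. But

$$
T\circ\Phi_F^{-t}=T+t,
$$

which is impossible at a maximum point of $T$ on $Z$.

If a non-contracting flow chart covered $M_g(2)$, the maps $\varphi(a)\mapsto\varphi(a+te_1)$ would be $1$-Lipschitz near $Z$ by (1). They raise $T_1$ by $t$, giving the same contradiction. ∎

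### B.3 Proof of Theorem 3.2

**Step A (Local charts when the integral converges).** Near a given point, write $M$ as a graph over its tangent plane. Multiply the graph function by a cutoff at a small scale. This gives an entire function $f$ with $|Df|\le1/2$ and $[Df]_\omega\le L$ for some finite $L>0$. Thus $f\in\mathcal G_{\omega'}$ for $\omega'=\min(1,L\omega)$, and $\mathcal E(\omega')\le L^2\mathcal E(\omega)<\infty$.

Apply Theorem 3.1(a) with small $R$. The chart constructed there has diameter $\lesssim R$, so it lies in $M$. After scaling, Lemma B.1 also supplies a local parametrization $X$ satisfying (6) and (7) with finite constants.

**Step B (Charts with bounded contraction).** Call a tangent field $F$ *tame* if, locally uniformly in $p$ and $q$,

$$
|F(q)-F(p)|=O(|q-p|^{1/2}),\qquad|\Pi_p(F(q)-F(p))|=O(|q-p|).
$$

The coordinate fields of each $X$ are tame. So are their linear combinations with locally Lipschitz coefficients.

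By (3), the component of $q-p$ normal to $M$ at $p$ is locally $O(|q-p|^{3/2})$. A tame field thus satisfies $\langle F(q)-F(p),q-p\rangle=O(|q-p|^2)$ for nearby points. Being continuous, it has bounded contraction on every compact set.

If $F$ and $G$ are tame, then $\langle F,G\rangle$ is locally Lipschitz. Indeed, its increment from $p$ to $q$ is

$$
\langle\Delta F,G(p)\rangle+\langle F(p),\Delta G\rangle+\langle\Delta F,\Delta G\rangle=O(|q-p|).
$$

For two parametrizations $X,\tilde X$ from Step A, the derivative of $\tilde X^{-1}\circ X$ is $(D\tilde X^\top D\tilde X)^{-1}D\tilde X^\top DX$, evaluated at corresponding points. It is therefore locally Lipschitz. So these parametrizations form a $C^{1,1}$ atlas of $M$.

Let a flow chart $\varphi_0$ cover a compact set $A$. Mollify $\varphi_0^{-1}$ in this atlas and glue with a $C^{1,1}$ partition of unity. We obtain a $C^{1,1}$ map $T$ such that $T\circ\varphi_0$ is arbitrarily $C^1$-close to the identity on a cube slightly larger than $Q$. Then $T^{-1}$ is a flow chart covering $A$. Locally its fields are $-DX\,[D(T\circ X)]^{-1}e_i$, so they are tame. This proves (a).

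**Step C (Short U-turns are generic when the integral diverges).** Let $U\subset\mathbb R^m$ be an open ball, $e\in\mathbb R^m$ a unit vector, and $\delta>0$. Consider polygons with vertices $p_j=(x_j,f(x_j))$, where $x_0,\dots,x_{N+1}\in U$ and consecutive vertices are distinct. Let $v_j$ be the unit direction of $p_{j+1}-p_j$.

Define $\mathcal O(U,e,\delta)$ as the set of $f\in\mathcal B_\omega$ that admit such a polygon with

$$
\sum_{j=0}^N|p_{j+1}-p_j|<\delta,\qquad
\sum_{j=1}^N|\Pi_{p_j}(v_j-v_{j-1})|<\delta,\tag{19}
$$

and with the unit directions of $x_1-x_0$ and $x_{N+1}-x_N$ at distance less than $\delta$ from $e$ and $-e$, respectively. This set is open, since the $x_j$ can be kept fixed under perturbation. We show that it is dense.

Take $g\in C_c^\infty$. Since $\mathcal E(\omega)=\infty$, we have $r/\omega(r)\to0$ as $r\to0$. Using a cutoff at scale $r$, replace $g$ near the center of $U$ by its tangent affine map. The correction has first derivative $O(r)$ and second derivative $O(1)$. Its norm in $\mathcal B_\omega$ is therefore $O(r/\omega(r))$. We may thus assume that, near the center of $U$, the graph of $g$ is part of a plane $\Sigma$. Fix a unit normal $\mathbf n$ to $\Sigma$.

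For any small $\eta,R>0$, the modulus $\eta\,\omega(R\,\cdot)$ has infinite integral. After rescaling, Lemma B.3 gives a smooth function $\xi$ on $\Sigma$, supported in a ball of radius $2R$ inside the flat part over $U$, with $[\nabla\xi]_\omega\le\eta$ and $|\nabla\xi|\le\eta$. The surface

$$
\{p+\xi(p)\mathbf n:\ p\in\Sigma\}
$$

contains a scaled copy of the tube. Its core $\gamma$, parametrized by arc length, satisfies $\gamma'(\pi R)=-\gamma'(0)$. By rotating $\xi$ within $\Sigma$, we arrange that the direction of $P\gamma'(0)$ is within $O(\eta)$ of $e$. Constants in this step may depend on $\Sigma$.

This is also a small perturbation in the original graph coordinates. Write $\mathbf n=(a,Dg\,a)+(0,w)$, where $Dg$ is the slope of $\Sigma$. Let $\hat\xi(x)$ be the value of $\xi$ above $x$, and put $\Theta=\mathrm{id}+\hat\xi a$. The perturbed graph function is $g+(\hat\xi\circ\Theta^{-1})\,w$, and

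$$
\nabla(\hat\xi\circ\Theta^{-1})=\frac{\nabla\hat\xi}{1+a\cdot\nabla\hat\xi}\circ\Theta^{-1}.
$$

Its distance from $g$ in $\mathcal B_\omega$ is therefore $O(\eta)$.

Now put $d=\pi R/N$ and $p_j=\gamma(jd)$. With $\gamma$ fixed and $N\to\infty$,

$$
v_j-v_{j-1}=d\,\gamma''(jd)+O(d^2).
$$

The vector $\gamma''$ is normal to the graph, so the second sum in (19) tends to zero. Choosing $\eta$ and $R$ small, and then $N$ large, gives all the required inequalities. This proves density.

The perturbed graph contains a scaled copy of the tube. Taking $U=B_1$, Steps C and D of Section B.2 show that all nearby smooth graphs are obstructed over $\overline B_1$. This proves the last assertion of (b).

**Step D (U-turns force the field to vanish).** Intersect the sets $\mathcal O(U,e,\delta)$ over rational balls $U$, a countable dense set of directions $e$, and rational $\delta>0$. By Baire's theorem, the intersection is a dense $G_\delta$. Let $f$ belong to it, and let $F$ be a tangent field satisfying (1) on an open set $W\subset M_f$.

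First, $F$ is locally bounded. Given $q\in W$, choose $2m$ points $z_l\in W$ whose directions from $q$ are close to the vectors of an orthonormal tangent basis and their negatives. There is $c>0$ such that, for $p$ near $q$,

$$
c|F(p)|\le\max_l\langle F(p),z_l-p\rangle\le\max_l\Big(\langle F(z_l),z_l-p\rangle+K|z_l-p|^2\Big).
$$

The right side is bounded.

Suppose that $F(q_0)\ne0$. Choose $q_1\in W$ close to $q_0$, nearly in the direction $F(q_0)$, so that

$$
\langle F(q_0),q_1-q_0\rangle>K|q_1-q_0|^2.
$$

By (1), the quantity $\langle F(p),\Pi_p(p-q_0)\rangle=\langle F(p),p-q_0\rangle$ has a positive lower bound for $p$ near $q_1$. In particular $\Pi_{q_1}(q_1-q_0)\ne0$. Let $v$ be its unit direction. Since $F$ is locally bounded and $\Pi$ is continuous, there is $c'>0$ such that

$$
\langle F(p),v'\rangle\ge c'\qquad\text{for all $p$ near $q_1$ and all $v'$ near $v$.}
$$

Choose a small rational ball $U$ containing $Pq_1$, and choose $e$ close to the direction of $Pv$. For all small $\delta$, the polygon given by $\mathcal O(U,e,\delta)$ has both $v_0$ and $-v_N$ near $v$. The numbers $a_j=\langle F(p_j),v_j\rangle$ then satisfy $a_0\ge c'$ and $a_N\le-c'$.

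Let $\Lambda$ bound $|F|$ above $U$. By (1) and tangency,

$$
\begin{aligned}
a_j-a_{j-1}&=\langle F(p_j)-F(p_{j-1}),v_{j-1}\rangle+\langle F(p_j),v_j-v_{j-1}\rangle\\
&\ge-K|p_j-p_{j-1}|-\Lambda\,|\Pi_{p_j}(v_j-v_{j-1})|.
\end{aligned}
$$

Summing and using (19) gives $2c'\le(K+\Lambda)\delta$. This is false for small $\delta$, so $F\equiv0$. ∎

### B.4 Proof of Theorem 3.3

Direct differentiation gives

$$
\sum_iT_i(x)F_i(z_t)-\partial_tz_t=J_{s^{-1}}\big((1-t)s(x)\big)\,(I_n-P^\top P)\,s(x).
$$

Thus the first term of (2) vanishes exactly when $s(x)\in\mathbb R^m\times\{0\}$.

**Step A (An ambient diffeomorphism with zero loss).** Let $\varphi$ be the smooth chart from Theorem 3.1(a). By (18), its fields satisfy $\langle D_vF_i,v\rangle\ge L|v|^2$ for tangent $v$ on $\varphi(Q)$. Let the columns of $E(a)$ be a smooth orthonormal normal frame at $\varphi(a)$. Such a frame exists because the manifold is a graph. For $\Lambda>0$, define

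$$
\Psi(a,y)=\varphi(a)+e^{-\Lambda(a_1+\dots+a_m)}E(a)y,\qquad y\in\mathbb R^{n-m}.
$$

This is an embedding near $Q\times\{0\}$. By the disc theorem, it agrees near that set with a diffeomorphism of $\mathbb R^n$, which we call $s^{-1}$. Near $\varphi(Q)$ the resulting fields are

$$
F_i\big(\varphi(a)+E(a)w\big)=-\partial_i\varphi(a)+\Lambda E(a)w-\partial_iE(a)w.
$$

At a point of $\varphi(Q)$, decompose a vector as $v+Ew$ with $v$ tangent. For a constant $b$ independent of $\Lambda$,

$$
\big\langle JF_i(v+Ew),\,v+Ew\big\rangle\ge L|v|^2-b|v||w|+(\Lambda-b)|w|^2.
$$

For large $\Lambda$, every $S_i$ is therefore positive definite on $\varphi(Q)$.

Each $x\in M_f(R)$ equals $\varphi(a)$ for some $a\in(0,1)^m$. Then $s(x)=(a,0)$, each $T_i(x)$ is positive, and $z_t=\varphi((1-t)a)\in\varphi(Q)$. Both terms of (2) vanish.

**Step B (Non-contraction on the whole space).** On a sufficiently small neighborhood $U$ of $\varphi(Q)$, the field $F_i$ is Lipschitz and satisfies

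$$
\langle F_i(p)-F_i(q),p-q\rangle\ge\mu|p-q|^2
$$

for some $\mu>0$. For nearby pairs this follows from $S_i\succ0$. For the other pairs it follows from (18) by continuity.

Hence $\mathrm{id}-\tau F_i$ has Lipschitz constant less than one on $U$ for small $\tau>0$. Extend this map by Kirszbraun's theorem, and write the extension as $\mathrm{id}-\tau G$. Then $G=F_i$ on $U$, and all mollifications $G_\delta$ satisfy $JG_\delta+JG_\delta^\top\succeq\mu'I_n$ for a fixed $\mu'>0$.

Take $\chi\in C_c^\infty(U)$ equal to one near $\varphi(Q)$. The smooth field $G_\delta+\chi(G-G_\delta)$ equals $F_i$ near $\varphi(Q)$. Its second term tends to zero in $C^1$, so for small $\delta$ it is non-contracting on $\mathbb R^n$. This proves (a).

**Step C (Positive loss on obstructed manifolds).** Suppose that the expected loss is zero. Since $\mathcal L$ is continuous and nonnegative, $\mathcal L(x,0)=0$ for all $x\in M$.

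The first term gives $s(M)\subset\mathbb R^m\times\{0\}$. The interior of $M$ is thus mapped onto an open subset of this plane, and $F_1$ is tangent there with $dT_1(F_1)=-1$. As $T_1$ is nonnegative and has no critical point, it is positive on the interior. The second term of (2) now forces $S_1\succeq0$ there. The pair $(F_1,T_1)$ contradicts the assumption that $M$ is obstructed. ∎
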